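\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\De}{D_{\eta,\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pacing Budgets by Pricing Movement:\\ A Short Proof of the Optimal Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Liu, Mao, Schneider and Xue (2026) showed that a learner with a hard budget can compete with $F$ experts whose cumulative spending stays within $D$ of a common schedule. The regret is $O(D\sqrt{\log F})$ if each round is revealed before the learner acts, and $O((\sqrt T+D)\sqrt{\log F})$ otherwise. We give a short proof of their theorem in its full multi-resource form, with the same or better constants.

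The algorithm consists of two closed-form exponential-weights updates. Its analysis, common to both feedback models, telescopes a single inequality obtained from Hoeffding's lemma and Pinsker's inequality. It needs no minimax theorem, no joint concavity, and no optimization subroutine. The same inequality also yields the guarantees for the original algorithms.
\end{abstract}

\section{Introduction}

In prediction with expert advice, exponential weights has regret $O(\sqrt{T\log F})$ against $F$ experts over $T$ rounds, and the proof is a telescoping sum of a few lines \citep{cbl06}. Budgets complicate this picture. If actions consume a limited resource, a learner that moves between experts can run out of it even though none of the experts does.

\citet{blmsx26} determined the price of this complication. Call an expert \emph{$D$-pacing} if its cumulative spending is always within $D$ of a fixed baseline. They proved optimal regret bounds against such experts in two models. In \emph{online resource allocation} (ORA), the current rewards and costs are visible before the decision. In \emph{online learning with resource constraints} (OLRC), they are revealed afterwards. Their algorithms optimize a potential jointly over expert weights and resource prices in every round, and they credit their rates to this departure from alternating primal and dual steps. This leaves a natural question: \textbf{can the optimal rates be obtained from ordinary exponential-weights updates and a telescoping sum?}

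\subsection{A Toy Example: Overspending Is Movement}

The example of \citet{blmsx26} already shows how. Red and blue balls of unit cost arrive alternately, and the budget allows one ball per pair. One expert takes the red balls and the other takes the blue balls. If the learner puts weight $z_t$ on the red expert in round $t$, then on the $k$-th pair it spends
\[
z_{2k-1}+(1-z_{2k})=1-(z_{2k}-z_{2k-1}).
\]
So the learner deviates from its allowance only when its weights move.

This suggests training the resource price on the movement of the weights. A price learned by exponential weights has regret governed by the sum of the squares of its inputs, which is now the total squared movement. Meanwhile, expert weights that include the current round earn a surplus proportional to the total squared movement. With suitable constant step sizes, the surplus pays for the regret of the price, and no term grows with $T$.

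\subsection{Our Results}

Summation by parts extends this observation to any number of experts and resources, and gives a new proof of the following theorem.

\begin{theorem}[Theorem~\ref{thm:core} (simplified)]\label{thm:intro}
Consider one resource and $F\ge2$ experts that are $D$-pacing with respect to a common baseline, where $D\ge1$. Suppose that $r_t(a)\le\alpha c_t(a)+\varepsilon_t$ for all rounds $t$ and actions $a$, where $\varepsilon_t\ge0$ and both $\alpha$ and $\sum_t\varepsilon_t$ are bounded by constants. Under fractional play, there are budget-feasible online algorithms with
\begin{itemize}
\item \textbf{ORA:} $\Reg_T=O(D\sqrt{\log F})$;
\item \textbf{OLRC:} $\Reg_T=O((\sqrt T+D)\sqrt{\log F})$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:core} has the hypotheses and parameter range of the ``Main core guarantee'' of \citet[Section~4.4]{blmsx26}. Its bounds are also the same, except that the $T$-dependent term of the untuned OLRC bound is smaller by a factor of four. The complete proof is in Sections~\ref{sec:warm} and~\ref{sec:main}.

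The algorithm we analyze differs from theirs. Section~\ref{sec:ext} shows that our key lemma covers their two algorithms as well, and treats sampled play. We do not revisit their subpacing extensions or the matching lower bounds.

\subsection{Related Work}

\textbf{Learning and allocation with budgets.}
Against the standard benchmarks, adversarial inputs force linear regret in both models \citep{bg19,isss22}. Sublinear regret becomes possible if the comparators follow a spending plan round by round \citep{stradi25}, or stay near one in Earth Mover's Distance \citep{blmsx25}. The usual algorithms are Lagrangian, with a dual learner that observes the current spending minus the current allowance. Our dual learner observes a different quantity, which vanishes whenever the expert weights stand still.

\medskip\noindent
\textbf{Exponential weights and movement.}
Our tools are standard. The price update is Hedge \citep{fs97}, analyzed through Hoeffding's lemma as in \citet{cbl06}. The ORA weight update is a regularized form of ``be the leader'' \citep{kv05}. Cancelling one learner's second-order regret against another's negative movement term is the mechanism behind fast convergence in games \citep{rs13,sals15}, and \citet{yn20} use a related cancellation for fixed long-term constraints. Our price learner gets its feedback one round late, and we handle this by interleaving two copies of it, following \citet{wo02}.

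\subsection{Comparisons with Prior Work}

The only earlier proof we know of is that of \citet{blmsx26}. It first shows that a potential in the weights and prices is jointly concave, has a maximizer of full support, and decays away from that maximizer at a rate measured in relative entropy. The ORA bound then comes from Sion's minimax theorem, and the OLRC bound from a separate stability argument. Each round requires solving a saddle-point problem or a concave program. We replace these steps by one inequality (Lemma~\ref{lem:key}) and its sum over time (Lemma~\ref{lem:prefix}). Given the experts' rewards and costs, a round takes $O(Fm)$ elementary operations for $m$ resources.

Several ingredients are theirs. These are the goal of bounding regret plus priced overspending against the same expert, the prices $\eta_i$ with an extra slack coordinate, the use of entropy at two scales balanced by \eqref{eq:rho}, and the accounting after the budget runs out, which we reprove. What is new here is to view the price as an ordinary learner whose payoffs are the increments in the summation by parts \eqref{eq:abel}. This view separates the two updates.

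\section{Models and Preliminaries}

\subsection{Problem Setup}

We use the model of \citet{blmsx26}. There are $T$ rounds, a finite action set $\A$, a set $\F$ of $F$ experts, and $m\ge1$ resources with budgets $B_1,\dots,B_m$. In round $t$, expert $f$ recommends $q_t^f\in\Delta(\A)$, and an adaptive adversary gives each action $a$ a reward $r_t(a)\in[0,1]$ and costs $c_t^i(a)\in[0,1]$ for $i\in[m]$. The learner sees the recommendations and selects $p_t\in\Delta(\A)$. It sees all of the round's rewards and costs before this selection in ORA, and after it in OLRC. A null action $\bot$ has no reward and no cost.

Extend $r_t$ and $c_t^i$ linearly to distributions, and put $r_t^f=r_t(q_t^f)$ and $c_t^{f,i}=c_t^i(q_t^f)$. Under \emph{fractional play} the learner collects $r_t(p_t)$ and pays $c_t^i(p_t)$. It is \emph{budget feasible} if its cumulative spending $C_t^i=\sum_{s\le t}c_s^i(p_s)$ satisfies $C_T^i\le B_i$ for all $i$.

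\begin{assumption}\label{as:conv}
For each $i\in[m]$ there are $\alpha_i>0$ and $\varepsilon_t^i\ge0$ with $\sum_t\varepsilon_t^i\le V_i$ such that $r_t(a)\le\alpha_ic_t^i(a)+\varepsilon_t^i$ for all $t$ and $a$.
\end{assumption}

\subsection{Pacing Experts and the Regret Benchmark}

Each resource has a baseline $b^i\in[0,1]^T$ with $\sum_tb_t^i=B_i$. The experts are \emph{pacing}, meaning that
\begin{equation}\label{eq:pace}
S_t^{f,i}:=\sum_{s\le t}(c_s^{f,i}-b_s^i)
\qquad\text{satisfies}\qquad
|S_t^{f,i}|\le D_i\quad\text{for all }f,i,t.
\end{equation}
As in \citet{blmsx26}, at least one $D_i$ is positive. The regret against $f$ is $\Reg_T^f=\sum_{t\le T}(r_t^f-r_t(p_t))$, and $\Reg_T=\max_f\Reg_T^f$. Under fractional play all our inequalities hold for each realized sequence, so the adaptivity of the adversary plays no role.

\subsection{Two Standard Inequalities}

Logarithms are natural, $H(x)=-\sum_kx(k)\log x(k)$ is the entropy, and $e_k$ is the point mass at $k$. The main proof uses two outside facts, both of which can be found in \citet[Appendix~A]{cbl06}.
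\begin{itemize}
\item \emph{Pinsker's inequality.} $\KL(y\|x)\ge\frac12\|y-x\|_1^2$ for probability vectors $x,y$.
\item \emph{Hoeffding's lemma.} If a random variable $W$ lies within distance $a$ of a constant, then $\frac1\gamma\log\EE e^{\gamma W}\le\EE W+\frac12\gamma a^2$ for every $\gamma>0$.
\end{itemize}

\section{A Warm-up Example: Experts without Budgets}\label{sec:warm}

We begin with two observations about the classical problem. Take any gain vectors $g_t\in\RR^{\F}$ with partial sums $G_t=\sum_{s\le t}g_s$, and any $x_1,\dots,x_{\tau+1}\in\Delta(\F)$. First, summation by parts expresses the regret against $x_{\tau+1}$ in terms of movement:
\begin{equation}\label{eq:abel}
\sum_{t=1}^{\tau}\ip{x_{\tau+1}-x_t}{g_t}=\sum_{t=1}^{\tau}\ip{x_{t+1}-x_t}{G_t}.
\end{equation}
Second, suppose that $x\in\Delta(\F)$ has the form $x(f)\propto e^{G(f)/\rho}$ with $\rho>0$. Then $G-\rho\log x$ is a constant vector, so for every $y\in\Delta(\F)$, Pinsker's inequality gives
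\begin{equation}\label{eq:ent}
\begin{aligned}
\ip{y-x}{G}=\rho\ip{y-x}{\log x}
&=\rho\bigl(H(x)-H(y)-\KL(y\|x)\bigr)\\
&\le\rho\bigl(H(x)-H(y)\bigr)-\frac\rho2\|y-x\|_1^2.
\end{aligned}
\end{equation}

For example, take $x_t\propto e^{G_t/\rho}$ for $t\le\tau$ and $x_{\tau+1}=e_f$. The entropies telescope, and the regret against $f$ is at most $\rho\log F-\frac\rho2\sum_t\|x_{t+1}-x_t\|_1^2$. The negative term is the surplus that will pay for learning the prices.

\section{A Closed-Form Algorithm for Learning with Pacing Experts}\label{sec:main}

\subsection{Notation}

Let $\beta_i=1/\min_tb_t^i\in[1,\infty]$, and set
\[
\eta_i=\min\{\alpha_i,\beta_i\},\qquad
\eta_{\max}=\max_i\eta_i,\qquad
\De=\max_i\eta_iD_i.
\]
Fix any $\rho_x,\rho_v>0$ with
\begin{equation}\label{eq:rho}
\rho_x\rho_v\ge4\De^2.
\end{equation}
We track the plain reward and the reward net of each resource:
\[
g_t^0(f)=r_t^f,\qquad
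g_t^i(f)=r_t^f-\eta_ic_t^{f,i}\quad(i\in[m]),\qquad
G_t^i=\sum_{s\le t}g_s^i.
\]
For a distribution $v$ on $\{0,\dots,m\}$, write $g_t^v=\sum_iv(i)g_t^i$ and $G_t^v=\sum_iv(i)G_t^i$. Let $X_t(v)\in\Delta(\F)$ be the exponential weights on the gains visible when the round-$t$ decision is made, and let $\kappa$ be a per-round error term:
\[
\begin{array}{lll}
\text{ORA:}&X_t(v)\propto\exp(G_t^v/\rho_x),&\kappa=0;\\[1mm]
\text{OLRC:}&X_t(v)\propto\exp(G_{t-1}^v/\rho_x),\qquad&\kappa=(1+\eta_{\max})^2/(4\rho_x).
\end{array}
\]

\subsection{Key Movement Lemma}

\begin{lemma}\label{lem:key}
Let $v$ be a distribution on $\{0,\dots,m\}$, let $x=X_t(v)$, and let $0<\gamma\le2/\rho_v$. For every $y\in\Delta(\F)$,
\[
\frac1\gamma\log\sum_{i=0}^mv(i)\,e^{\gamma\ip{y-x}{G_t^i}}\le\rho_x\bigl(H(x)-H(y)\bigr)+\kappa.
\]
\end{lemma}

\begin{proof}
Put $d=\|y-x\|_1$. The entries of $y-x$ sum to zero, so we may subtract the baseline from the costs, and \eqref{eq:pace} gives, for $i\in[m]$,
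\[
\bigl|\ip{y-x}{G_t^i}-\ip{y-x}{G_t^0}\bigr|
=\eta_i\Bigl|\sum_f\bigl(y(f)-x(f)\bigr)S_t^{f,i}\Bigr|\le\De\,d.
\]
By Hoeffding's lemma for $i\sim v$ and then \eqref{eq:rho}, the left side of the claim is at most
\[
\ip{y-x}{G_t^v}+\tfrac12\gamma\De^2d^2\le\ip{y-x}{G_t^v}+\tfrac14\rho_xd^2.
\]
In ORA, \eqref{eq:ent} bounds this by $\rho_x(H(x)-H(y))-\frac14\rho_xd^2$, as required. In OLRC, \eqref{eq:ent} applies to $G_{t-1}^v$ and gives the same bound plus $\ip{y-x}{g_t^v}$. The entries of $g_t^v$ lie in $[-\eta_{\max},1]$, so this extra term is at most $\frac12(1+\eta_{\max})d\le\frac14\rho_xd^2+\kappa$.
\end{proof}

\subsection{Core Algorithm}

The sum in Lemma~\ref{lem:key} is the normalizer of a Hedge update of $v$ with payoffs $\ip{y-x}{G_t^i}$. Algorithm~\ref{alg:core} performs this update with $x=x_t$ and $y=x_{t+1}$. The result is available only once $x_{t+1}$ has been chosen, so it is used in round $t+2$.

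\begin{algorithm}[ht]
\caption{Pricing movement (ORA and OLRC).}\label{alg:core}
\DontPrintSemicolon
Let $\gamma=2/\rho_v$, and let $v_1=v_2$ be uniform on $\{0,\dots,m\}$\;
\For{$t=1,\dots,T$}{
\emph{Hard stop:} if $C_{t-1}^i>B_i-1$ for some $i$, play $\bot$ in all remaining rounds and exit\;
\emph{Weights:} set $x_t=X_t(v_t)$ and play $p_t=\sum_fx_t(f)\,q_t^f$\;
\emph{Prices:} if $t\ge2$, set $v_{t+1}(i)\propto v_{t-1}(i)\exp\bigl(\gamma\ip{x_t-x_{t-1}}{G_{t-1}^i}\bigr)$\;
}
\end{algorithm}

Until it stops, the algorithm has low regret for all $m+1$ gain sequences at once. Write
\[
Z_\tau^i(y)=\sum_{t\le\tau}\ip{y-x_t}{g_t^i}.
\]

\begin{lemma}\label{lem:prefix}
If the hard stop is not triggered in rounds $1,\dots,\tau$, then for all $f\in\F$ and $i\in\{0,\dots,m\}$,
\[
Z_\tau^i(e_f)\le\rho_x\log F+\rho_v\log(m+1)+\tau\kappa.
\]
\end{lemma}

\begin{proof}
For the analysis, end the sequence $x_1,\dots,x_\tau$ with $x_{\tau+1}:=e_f$, and compute $v_{\tau+2}$ from it by the price update. For each $t\le\tau$, take logarithms in the definition of $v_{t+2}(i)$ and bound the normalizer by Lemma~\ref{lem:key}:
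\[
\ip{x_{t+1}-x_t}{G_t^i}\le\frac{\rho_v}2\log\frac{v_{t+2}(i)}{v_t(i)}+\rho_x\bigl(H(x_t)-H(x_{t+1})\bigr)+\kappa.
\]
Sum over $t\le\tau$. By \eqref{eq:abel},
\[
Z_\tau^i(e_f)\le\frac{\rho_v}2\log\frac{v_{\tau+1}(i)\,v_{\tau+2}(i)}{v_1(i)\,v_2(i)}+\rho_xH(x_1)+\tau\kappa.
\]
The ratio is at most $(m+1)^2$, and $H(x_1)\le\log F$.
\end{proof}

\subsection{Completing the Analysis}

\begin{theorem}[Main guarantee]\label{thm:core}
Suppose that Assumption~\ref{as:conv} and \eqref{eq:pace} hold, and let
\[
\Tail=\max_{i\in[m]}\bigl\{\eta_i(1+D_i)+\mathbf 1\{\alpha_i<\beta_i\}V_i\bigr\}.
\]
For any $\rho_x,\rho_v>0$ with $\rho_x\rho_v\ge4\De^2$, Algorithm~\ref{alg:core} is budget feasible under fractional play, and every expert $f$ satisfies
\begin{align*}
\Reg_T^f&\le\rho_x\log F+\rho_v\log(m+1)+\Tail&&\text{in ORA},\\
\Reg_T^f&\le\rho_x\log F+\rho_v\log(m+1)+\frac{T(1+\eta_{\max})^2}{4\rho_x}+\Tail&&\text{in OLRC}.
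\end{align*}
For suitable $\rho_x,\rho_v$,
\begin{align*}
\Reg_T^f&\le4\De\sqrt{\log F\,\log(m+1)}+\Tail&&\text{in ORA},\\
\Reg_T^f&\le4\De\sqrt{\log F\,\log(m+1)}+(1+\eta_{\max})\sqrt{T\log F}+\Tail&&\text{in OLRC}.
\end{align*}
\end{theorem}

\begin{proof}
A round costs at most $1$ in each resource, so the hard stop ensures feasibility. If the stop is never triggered, then $\Reg_T^f=Z_T^0(e_f)$, and Lemma~\ref{lem:prefix} gives the first two bounds.

Otherwise, let resource $j$ trigger it after $\tau\ge0$ rounds, so that $B_j<C_\tau^j+1$. Put
\[
U=B_j+D_j-\sum_{t\le\tau}c_t^{f,j}.
\]
Pacing at time $T$ gives $\sum_{t>\tau}c_t^{f,j}\le U$, and hence $\sum_{t>\tau}r_t^f\le\alpha_jU+V_j$ by Assumption~\ref{as:conv}. Pacing at time $\tau$ gives $\sum_{t>\tau}b_t^j\le U$. If $\beta_j<\infty$, then $r_t^f\le1\le\beta_jb_t^j$, and hence $\sum_{t>\tau}r_t^f\le\beta_jU$. Use the first estimate if $\alpha_j<\beta_j$ and the second otherwise. Since $B_j<C_\tau^j+1$, we get
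\[
\sum_{t>\tau}r_t^f\le\eta_j\Bigl(C_\tau^j-\sum_{t\le\tau}c_t^{f,j}\Bigr)+\Tail.
\]
Adding $\sum_{t\le\tau}(r_t^f-r_t(p_t))$ to both sides yields $\Reg_T^f\le Z_\tau^j(e_f)+\Tail$, and Lemma~\ref{lem:prefix} again gives the first two bounds.

To tune the parameters, take $\rho_v=4\De^2/\rho_x$. The bounds become $\rho_x\log F+Q/\rho_x+\Tail$, where $Q=4\De^2\log(m+1)$ in ORA, and $Q$ is larger by $T(1+\eta_{\max})^2/4$ in OLRC. For $F\ge2$, choose $\rho_x=\sqrt{Q/\log F}$ and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. For $F=1$ the play does not depend on the parameters, and we let $\rho_x\to\infty$.
\end{proof}

Theorem~\ref{thm:intro} is the case $m=1$, in which $\eta_1\le\alpha$ and $\Tail=O(D)$.

\section{Extensions}\label{sec:ext}

The proof of the main theorem is complete. This section adds two short complements.

\subsection{Extension 1: The Original Algorithms}

In our notation, the potential of \citet{blmsx26} and its maximum are
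\[
\Phi_t(w,v)=\sum_{i=0}^mv(i)Z_t^i(w)-\rho_x\bigl(\log F-H(w)\bigr)-\rho_v\bigl(\log(m+1)-H(v)\bigr),
\qquad M_t=\max_{w,v}\Phi_t(w,v).
\]
Their ORA algorithm plays a mixture $x_t$ that minimizes the resulting value of $M_t$. Their OLRC algorithm plays the first component of a maximizer of $\Phi_{t-1}$. Both use the hard stop above.

\begin{corollary}
Theorem~\ref{thm:core} also holds for these two algorithms.
\end{corollary}

\begin{proof}
For $p^*\propto e^{a/\rho}$ and any distribution $p$, we have $\ip pa+\rho H(p)=\rho\log\sum_ke^{a(k)/\rho}-\rho\KL(p\|p^*)$. So $p^*$ is the unique maximizer of the left side. In particular, $\Phi_{t-1}(x,\cdot)$ is maximized by the distribution $P_t(x)$ proportional to $(e^{Z_{t-1}^i(x)/\rho_v})_i$, and
\[
\phi_t(w):=\max_v\Phi_t(w,v)=\rho_v\log\frac{\sum_ie^{Z_t^i(w)/\rho_v}}{m+1}-\rho_x\bigl(\log F-H(w)\bigr).
\]
Suppose that the mixture $x$ played in round $t$ is a fixed point of $X_t\circ P_t$, and let $v=P_t(x)$. Since $Z_t^i(y)=Z_{t-1}^i(x)+\ip{y-x}{G_t^i}$, Lemma~\ref{lem:key} with $\gamma=1/\rho_v$ gives, for every $y$,
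\[
\phi_t(y)-\phi_{t-1}(x)=\rho_v\log\sum_iv(i)\,e^{\ip{y-x}{G_t^i}/\rho_v}+\rho_x\bigl(H(y)-H(x)\bigr)\le\kappa.
\]
Hence $M_t\le M_{t-1}+\kappa$.

The OLRC algorithm plays such a fixed point, because each component of a maximizer of $\Phi_{t-1}$ is optimal given the other. In ORA, one exists by Brouwer's theorem that every continuous self-map of a simplex has a fixed point, and the algorithm's choice gives a value of $M_t$ that is no larger. As $M_0=0$, in both cases $\Phi_\tau(e_f,e_i)\le M_\tau\le\tau\kappa$. This is the conclusion of Lemma~\ref{lem:prefix}. Apart from the hard stop, it is the only property of the algorithm used to prove Theorem~\ref{thm:core}.
\end{proof}

\subsection{Extension 2: Sampled Play}

Under sampled play, the learner draws $a_t\sim p_t$ and receives the reward and costs of $a_t$. We use the reduction of \citet{blmsx26}. Run Algorithm~\ref{alg:core} on the fractional quantities, and also switch permanently to $\bot$ once the realized spending on some resource $i$ exceeds $B_i-1$.

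\begin{corollary}
The sampled learner never exceeds a budget. For $\delta\in(0,1)$, with probability at least $1-\delta$, its regret against every expert is at most the bound of Theorem~\ref{thm:core} plus $(1+\eta_{\max})\Gamma$, where $\Gamma=\sqrt{(T/2)\log((m+1)/\delta)}$.
\end{corollary}

\begin{proof}
The additional stop ensures feasibility. Let $\tau$ be the number of rounds played before either stop. The sums of $r_t(p_t)-r_t(a_t)$ and of $c_t^i(a_t)-c_t^i(p_t)$, stopped at $\tau$, are $m+1$ martingales whose increments have conditional range at most $1$. By the Azuma--Hoeffding inequality, each exceeds $\Gamma$ at time $T$ with probability at most $e^{-2\Gamma^2/T}=\delta/(m+1)$. Suppose that none does. Then the realized reward is at least $\sum_{t\le\tau}r_t(p_t)-\Gamma$, and if $\tau<T$, some resource $j$ has $B_j<C_\tau^j+1+\Gamma$. In the proof of Theorem~\ref{thm:core}, these two changes add at most $\Gamma$ and $\eta_j\Gamma$, respectively.
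\end{proof}

\noindent\textbf{AI Disclosure}: This paper, including its proofs, was produced by an AI system.

\end{document}
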